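# The Worst-Case Order of Initial State Privacy Loss under Additive Noise on Compact Subsets of Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differential privacy of the initial state of a discrete-time nonlinear system. The initial state lies in a compact subset of an $n$-dimensional Riemannian manifold, and the output has incremental gains $\lambda_k$. The output is perturbed by additive, state-independent noise of variance at most $\sigma_k^2$. Independent Laplacian noise is known to give a privacy budget proportional to $\sum_{i\le k}s_i$, where $s_i=\lambda_i/\sigma_i$. We replace this sum by an explicit quantity $\Psi_k$ that is at most logarithmic in it. One correlated noise process achieves a budget $O(\Psi_k)$ at all times. If the initial set has nonempty interior, then for every choice of gains and variances some system forces a budget $\Omega(\Psi_k)$ at all times. In that case, all systems with the given gains can be protected forever with a finite budget if and only if $\sum_r r^{-1/2-1/n}s_r^*<\infty$, where $s^*$ is the decreasing rearrangement of $s$. We apply the results to system parameter protection.

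## 1 Introduction

Each published output of a dynamical system is one more measurement of its initial state. If each output receives fresh noise, the privacy losses accumulate, and for a system that is not contracting the guarantee soon becomes empty. Yet all these measurements concern one point of a finite-dimensional manifold. This paper determines, in the worst case and up to constant factors, how much correlated noise can gain from that fact.

#### Literature Review

Differential privacy [1] has been developed for filtering [2], consensus [3] and control [4], and for static data on manifolds [5]. Our starting point is the work of Liu, Kawano, Xie and Cao [6]. Their main result [6, Theorem 3.2] assumes that the outputs from two initial states at Riemannian distance $t$ differ by at most $\lambda_k\alpha(t)$ at time $k$. It shows that independent Laplacian noise of variance $\sigma_k^2$ protects states at distance at most $\zeta$ with the budget

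$$\epsilon_k=\sqrt2\,\alpha(\zeta)\sum_{i\le k}s_i,\qquad s_i:=\lambda_i/\sigma_i. \tag{1}$$

No converse is given there. Ren, Wang, Yuan and Shi [7] obtain necessary and sufficient conditions for correlated Gaussian and Laplacian noise, for linear queries on affine manifolds.

On a fixed horizon, the task is to design noise for a vector query. The geometric bounds of Hardt and Talwar [8] leave factors that grow with the number of outputs, so they do not decide whether a budget stays bounded. For a scalar query, staircase noise [9] and multi-scale discrete Laplacian noise [10] make the budget logarithmic in the sensitivity. Boedihardjo, Strohmer and Vershynin [11] relate the accuracy of general mechanisms on metric spaces to packing numbers.

Our proofs use several existing ideas. Discrete Laplacian multiples of many possible shifts appear in [10]. Chaining is used for private queries in [12], and Laplacian noise on wavelet coefficients in [13]. The randomized telescoping sum in Lemma 3.3 is the debiasing device of Rhee and Glynn [14]. Step 3 of our converse belongs to the family of randomized tree decoders, used for tree aggregation in [15] and in the recent tight lower bounds for continual counting [16, 17].

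#### Contribution

We keep the system class, the incremental hypothesis and the privacy notion of [6]. We add the assumption that the set of initial states is compact, and we show that this assumption cannot simply be dropped. The noise remains additive and state-independent, but it may be correlated in time. With $s_1^*\ge s_2^*\ge\cdots$ denoting $s_0,\dots,s_k$ in decreasing order followed by zeros, put

$$\Psi_k=\sum_{l=0}^\infty\min\Big\{1,\;2^{-l}\max_{1\le r\le 2^{nl}}\sqrt r\,s_r^*\Big\}.$$

We prove the following.

1. At the same noise variances, (1) can be replaced by $C\Psi_k$ at all times simultaneously (Theorem 3.4). This is at most a constant times $\log\big(1+(\sum_{i\le k}s_i^2)^{1/2}\big)$.
2. If the initial set has nonempty interior, then for all gains and variances the order $\Psi_k$ is optimal in the worst case over systems (Theorem 3.5). This gives the exact condition for a finite worst-case budget (Corollary 3.6). For $s_k=(k+1)^{-a}$ and $n\ge2$, the condition is $a>1/2-1/n$, whereas (1) needs $a>1$.
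3. The logarithmic bound holds with leading constant $2n+2$, and this constant is best possible (Theorem 3.7). For the marginally stable parameter protection problem of [6], a budget exponential in $k$ becomes $O(\log k)$, which is the optimal order for an oscillator (Theorem 4.1).

#### Organization

Section 2 sets up the problem. Section 3 constructs the noise and proves the converse. Section 4 treats system parameters, Section 5 evaluates the resulting budget in an example, and Section 6 concludes.

#### Notation

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $I_m$ is the identity matrix. Logarithms are natural, and $t^+=\max\{t,0\}$. As in [6], a class $\mathcal K$ function is a locally Lipschitz, strictly increasing function on $[0,\infty)$ that vanishes at zero. The manifold $\mathcal M$ is smooth, connected and of dimension $n\ge1$. It carries a $C^1$ Riemannian metric $\tilde P$ with distance $d$. A $\delta$-net of a set is a subset that comes within distance $\delta$ of each of its points. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

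## 2 Preliminaries

We take the initial time to be zero and consider

$$x_{k+1}=f_k(x_k),\qquad y_k=h_k(x_k)+v_k, \tag{2}$$

where $f_k:\mathcal M\to\mathcal M$ and $h_k:\mathcal M\to\mathbb R^m$ are public $C^1$ maps. The private state $x_0$ belongs to a public compact set $\mathcal X\subset\mathcal M$. Trajectories may leave $\mathcal X$ and may be unbounded. Write $g_k(x_0)=h_k(x_k)$. The mechanism at time $k$ is

$$y_{[0,k]}=g_{[0,k]}(x_0)+v_{[0,k]}. \tag{3}$$

**Definition 2.1.** Given $\zeta>0$, states $x,x'\in\mathcal X$ are *adjacent* if $d(x,x')\le\zeta$. The mechanism (3) is *$\epsilon_k$-differentially private* if

$$\mathbb P\big(g_{[0,k]}(x)+v_{[0,k]}\in\mathcal S\big)\le e^{\epsilon_k}\,\mathbb P\big(g_{[0,k]}(x')+v_{[0,k]}\in\mathcal S\big)$$

for all $k$, all adjacent $x,x'$ and all Borel sets $\mathcal S$.

**Definition 2.2.** Given positive numbers $(\sigma_k)$, a noise process is *admissible* if its law does not depend on $x_0$, and $\mathbb Ev_k=0$ and $\operatorname{Cov}(v_k)\preceq\sigma_k^2I_m$ for all $k$.

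The law may depend on the whole public model. Independent Laplacian noise of diversity $\sigma_k/\sqrt2$ is admissible.

**Example 2.3.** Let $\mathcal X=[0,1]$, $g_k(x)=x$ and $\sigma_k=1$. Independent Laplacian noise has a budget linear in $k$, while repeating one Laplacian sample has a constant budget. For arbitrary $1$-Lipschitz maps $g_k$, the output differences can span an infinite-dimensional space, and repetition fails. Theorem 3.4 shows that a constant budget is still possible. Theorem 3.5 shows that on $[0,1]^2$ this is no longer true. ◁

We say that a random vector $u$ *masks* a vector $a$ *at cost* $\epsilon$ if $\mathbb P(u\pm a\in\mathcal S)\le e^\epsilon\,\mathbb P(u\in\mathcal S)$ for both signs and all Borel $\mathcal S$. Definition 2.1 asks that $v_{[0,k]}$ mask the output differences of adjacent states at cost $\epsilon_k$. We use the following immediate facts freely.

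- Costs add when two masked vectors are added or subtracted, and when independent blocks are concatenated.
- Masking survives adding an independent vector to $u$, and applying one linear map to both $u$ and $a$.
- A vector of independent $\operatorname{Lap}(0,1)$ variables masks $a$ at cost $\sum_i|a_i|$.

For lower bounds, suppose that $u$ masks $G(x)$ at cost $\epsilon$ for every $x$, and let $X$ be independent of $u$. If a measurable function $\Lambda\ge0$ satisfies $\mathbb E\Lambda(X,y)\le1$ for every fixed $y$, then

$$\mathbb E\,\Lambda(X,G(X)+u)\le e^\epsilon\,\mathbb E\,\Lambda(X,u)\le e^\epsilon. \tag{4}$$

## 3 Differential Privacy Analysis

Our hypothesis on the dynamics is that of [6, Definition 3.1], with the $\ell_1$ norm weakened to the Euclidean norm.

**Definition 3.1.** The system (2) is *output incrementally bounded* with gains $\lambda_k>0$ and class $\mathcal K$ function $\alpha$ if

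$$|g_k(x)-g_k(x')|\le\lambda_k\,\alpha(d(x,x'))\qquad\text{for all }x,x'\in\mathcal X,\ k\ge0.$$

**Definition 3.2.** Let $s_i=\lambda_i/\sigma_i$. For a finite set $\mathcal I$ of times, list $(s_i)_{i\in\mathcal I}$ as $s_1^*\ge s_2^*\ge\cdots$, followed by zeros. The position of $s_i$ in this list is the *rank* of $i$. Put

$$V_l=2^{-l}\max_{1\le r\le2^{nl}}\sqrt r\,s_r^*,\qquad \Psi(\mathcal I)=\sum_{l\ge0}\min\{1,V_l\},\qquad\Psi_k=\Psi(\{0,\dots,k\}).$$

Informally, $V_l$ is the signal-to-noise ratio with which the outputs can display the $l$th binary digits of the initial state. The definition gives

$$V_{l+1}\ge V_l/2,\qquad V_l\ge W_l:=2^{(n/2-1)l}s^*_{2^{nl}}. \tag{5}$$

Since $\sum_l\min\{1,2^{-l}t\}\asymp\log(1+t)$, we also have

$$c\log\Big(1+\max_{i\in\mathcal I}s_i\Big)\le\Psi(\mathcal I)\le C\log\Big(1+\Big(\sum_{i\in\mathcal I}s_i^2\Big)^{1/2}\Big). \tag{6}$$

The quantity $\Psi$ is monotone in $\mathcal I$. Multiplying all $s_i$ by $K\ge1$ multiplies it by at most $K$. Among the $r$ largest entries of a union of two sets, at least $\lceil r/2\rceil$ come from one set, so

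$$\Psi(\mathcal I\cup\mathcal I')\le\sqrt2\,\big(\Psi(\mathcal I)+\Psi(\mathcal I')\big). \tag{7}$$

The first ingredient of the noise is a Gaussian sequence combined with rare jumps.

**Lemma 3.3.** *Let $(t_i)_{i\ge0}$ be a finite or infinite positive sequence, and put $\|a\|_t=\sup_i|a_i|/t_i$ for $\mathbb R^m$-valued sequences $a$. Let $D$ be a set of sequences with $\|a\|_t\le1$. Suppose that for each integer $l\ge0$ it has a $2^{-l}$-net $T_l$ with at most $H(\kappa2^l)^N$ points, where $H,\kappa,N\ge1$. Put*

$$U_k^2=\max\Big\{\sum_{i\le k}t_i^2,\;H\max_{i\le k}t_i^2\Big\}.$$

*Then there is a centered process $u$ with $\operatorname{Cov}(u_i)\preceq I_m$ such that, for all $k$ and all $a\in D$, the vector $u_{[0,k]}$ masks $a_{[0,k]}$ at cost*

$$(N+2)\log\big(1+608\,\kappa U_k/\sqrt{N+2}\big).$$

*Proof.* Put $R=\sqrt{N+2}/2$ and $\beta=1/(48(N+2))$. Regard the nets as disjoint copies, and give each $e\in T_{l+1}$ a parent $p(e)\in T_l$ with $\|e-p(e)\|_t\le2^{-l}$. For $j\in\mathbb Z$, $r\ge1$ and $e\in T_{j^++r}$, set

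$$\tau_j=2^{\min\{j,0\}},\qquad b^{j,r,e}=\tau_j^{-1}\big(p^r(e)+2^r(e-p(e))\big),\qquad \pi_{j,r}=\beta\,4^{-j^+}2^{-r}(\kappa2^{j^++r})^{-N}.$$

Replace the $i$th entry of $b^{j,r,e}$ by zero whenever $U_i>R2^j$. Since $\|2^r(e-p(e))\|_t\le2^{1-j^+}$, we have $\|b^{j,r,e}\|_t\le3/\tau_j$.

Let $Z_{j,r,e}$ be independent integer variables with $\mathbb P(Z_{j,r,e}=z)\propto\pi_{j,r}^{|z|}$. Their variances are $2\pi_{j,r}/(1-\pi_{j,r})^2\le8\pi_{j,r}$. With further independent vectors $w_i\sim\mathcal N(0,I_m/2)$, define

$$u=w+\Xi,\qquad\Xi=\sum_{j,r,e}Z_{j,r,e}\,b^{j,r,e}.$$

At time $i$, the second moments of the summands add up to at most

$$72\beta Ht_i^2\sum_{j:\,R2^j\ge U_i}4^{-j}\le96\beta R^2\,\frac{Ht_i^2}{U_i^2}\le\frac12 .$$

Thus the series converges in $L^2$ and almost surely, and $\operatorname{Cov}(u_i)\preceq I_m$.

Now fix $k$ and restrict all sequences to $[0,k]$. The density of $u$ is $q(z)\propto\mathbb E e^{-|z-\Xi|^2}$. The function $\log q(z)+|z|^2$ is the logarithm of a mixture of exponentials of affine functions, so it is convex. Shifting one variable $Z_{j,r,e}$ by one gives $q(z\pm b^{j,r,e})\le q(z)/\pi_{j,r}$.

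Let $a\in D$. A point of $T_L$ within $2^{-L}$ of $a$ has its ancestor in $T_l$ within $2^{1-l}$ of $a$. The nets are finite, so a diagonal argument gives $e_l\in T_l$ with $e_l=p(e_{l+1})$ and $e_l\to a$.

Let $j$ be the least integer with $U_k\le R2^j$. No entry of $b^{j,r,e}$ up to time $k$ has been set to zero. Let the random vector $\hat a$ equal $b^{j,r,e_{j^++r}}$ with probability $\tau_j2^{-r}$ for $r\ge1$, and zero otherwise. By telescoping, $\mathbb E\hat a=a$.

If $j\ge0$, then $\mathbb E|\hat a-a|^2\le\mathbb E|\hat a-e_j|^2\le4^{1-j}U_k^2$. If $j<0$, then $\mathbb E|\hat a-a|^2\le\mathbb E|\hat a|^2\le9U_k^2/\tau_j$. Both bounds are at most $9R^2\tau_j$. Jensen's inequality therefore gives

$$
\begin{aligned}
\log\frac{q(z\pm a)}{q(z)}&\le\mathbb E\log\frac{q(z\pm\hat a)}{q(z)}+\mathbb E|\hat a-a|^2\\
&\le\tau_j\Big(\sum_{r\ge1}2^{-r}\log\frac1{\pi_{j,r}}+9R^2\Big)\le\tau_j(N+2)\log\big(16e^{9/4}\kappa2^{j^+}\big).
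\end{aligned}
$$

The last step uses $\sum_r r2^{-r}=2$ and $48(N+2)4^{N+1}\le16^{N+2}$. To finish, use $16e^{9/4}<152$, the inequality $\tau\log B\le\log(1+\tau B)$ for $0<\tau\le1$, and $\tau_j2^{j^+}=2^j<4U_k/\sqrt{N+2}$. ∎

The main theorem applies this lemma to the fine-scale part of each output. The coarse-scale parts share a single family of noise variables.

**Theorem 3.4.** *Let $\mathcal X$ be compact and let the system (2) be output incrementally bounded. For every positive sequence $(\sigma_k)$, there is an admissible noise for which the mechanism (3) is $\epsilon_k$-differentially private with*

$$\epsilon_k=C\,\Psi_k\qquad\text{for all }k\ge0\text{ and all }\zeta>0.$$

*The constant $C$ depends only on $(\mathcal M,\tilde P)$, $\mathcal X$ and $\alpha$.*

*Proof.* Steps 1–3 prove the following claim, with constants depending only on $n$.

*Claim.* Let $\mathcal I$ be finite, and let $G_i:[0,1]^n\to\mathbb R^m$ be $s_i$-Lipschitz for $i\in\mathcal I$. Then some centered $(u_i)_{i\in\mathcal I}$ with $\operatorname{Cov}(u_i)\preceq C_0I_m$ masks every difference $G(x)-G(x')$ at cost $C\Psi(\mathcal I)$.

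*Step 1: the case $n=1$.* Let $E\subset L^2[0,1]$ be the finite-dimensional span of the components of the derivatives $G_i'$. Let $F(x)$ be the orthogonal projection of $s_1^*\mathbf 1_{[0,x]}$ onto $E$. Then

$$|F(x)-F(x')|\le s_1^*|x-x'|^{1/2},\qquad G_i(x)-G_i(x')=L_i\big(F(x)-F(x')\big),$$

where $L_if=(s_1^*)^{-1}\int_0^1fG_i'$ has operator norm at most one.

Apply Lemma 3.3 in $E$ to the set of differences $F(x)-F(x')$, with a single time instant and $t_0=2s_1^*$. Grids of $4^l$ points for $x$ and for $x'$ give nets with $N=4$ and $H=\kappa=1$. If $\tilde u$ is the resulting noise, take $u_i=L_i\tilde u$. The cost is at most $C\log(1+s_1^*)\le C\Psi(\mathcal I)$ by (6).

*Step 2: fine scales for $n\ge2$.* Subtract $G_i(0)$, compose with the nearest-point projection onto the cube, and multiply by a fixed cutoff. We may thus assume that $G_i$ is defined on $\mathbb R^n$, is supported in $[-1,2]^n$, and has supremum and Lipschitz constant at most $Cs_i$. It suffices to mask $G(x)$ for each $x\in[0,1]^n$.

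Take a compactly supported $C^2$ orthonormal wavelet basis $\{2^{nl/2}\psi_\nu:l\ge0,\ \nu\in\mathcal N_l\}$ of $L^2(\mathbb R^n)$, with the scaling functions included in level zero. At level $l$, each $\psi_\nu$ is bounded by $C$ and is $C2^l$-Lipschitz, and at most $C$ of them are nonzero at any point. The standard coefficient estimates for Lipschitz and $H^1$ functions [18] give a uniformly convergent expansion $G_i=\sum_l\sum_{\nu\in\mathcal N_l}c_{i,\nu}\psi_\nu$ with

$$|c_{i,\nu}|\le C2^{-l}s_i\quad(\nu\in\mathcal N_l),\qquad \sum_l2^{(2-n)l}\sum_{\nu\in\mathcal N_l}|c_{i,\nu}|^2\le C\|G_i\|_{H^1}^2\le Cs_i^2. \tag{8}$$

Each level has finitely many nonzero coefficients.

Call $l$ a *base level* if $l=0$ or $V_l\le1$. All large $l$ are base levels. For consecutive base levels $a<b$, the definition and (5) give

$$\sum_{a\le l<b}\min\{1,V_l\}=\min\{1,V_a\}+(b-a-1),\qquad V_a\le2^{b-a}. \tag{9}$$

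Group together the times with rank in $[2^{na},2^{nb})$, and put $a(i)=a$ for these times. Let $F_i$ be the part of the expansion of $G_i$ with $l\ge a(i)$. By (8) and $\min\{1,t\}\le\sqrt t$,

$$|F_i(x)|\le C2^{-a}s_i,\qquad|F_i(x)-F_i(x')|\le C2^{-a}s_i\,\big(2^a|x-x'|\big)^{1/2}.$$

In each nonempty group, apply Lemma 3.3 to $\{F(x):x\in[0,1]^n\}$ with $t_i=C2^{-a}s_i$. The centers of the dyadic cubes of side $2^{-a}4^{-l}$ give nets with $H=2^{na}$, $N=2n$ and $\kappa=1$. At the last time of the group,

$$U\le C2^{-a}2^{nb/2}s^*_{2^{na}}\le C2^{n(b-a)/2}V_a .$$

The cost is thus at most $C\log(1+2^{n(b-a)/2}V_a)$. By (9), this is at most $C\min\{1,V_a\}$ if $b=a+1$, and at most $C(b-a-1)$ otherwise. Using independent noise in the different groups, we mask all the fine parts at total cost $C\Psi(\mathcal I)$.

*Step 3: coarse scales for $n\ge2$.* Let $b(l)$ be the first base level greater than $l$, and put

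$$\omega_l=2^{(n/2-1)l}s^*_{2^{nb(l)}}.$$

If $l<a(i)$, then $i$ has rank at least $2^{nb(l)}$, so $\omega_l\ge2^{(n/2-1)l}s_i>0$. With new independent variables $Y_\nu\sim\operatorname{Lap}(0,1)$, add the noise

$$u_i'=\sum_{l<a(i)}\omega_l^{-1}\sum_{\nu\in\mathcal N_l}c_{i,\nu}Y_\nu .$$

By (8), $\mathbb E|u_i'|^2\le C$. Adding the coarse parts $(G_i(x)-F_i(x))_i$ to $u'$ amounts to shifting each $Y_\nu$ by $\omega_l\psi_\nu(x)$. This costs at most $C\sum_l\omega_l$.

Since $n\ge2$, we have $\omega_l\le W_{b(l)}\le V_{b(l)}\le1$. For consecutive base levels $a<b$, it follows that

$$\sum_{a\le l<b}\omega_l\le(b-a-1)+V_b=\sum_{a<l\le b}\min\{1,V_l\}.$$

Hence $\sum_l\omega_l\le\Psi(\mathcal I)$, and the claim is proved.

*Step 4: the manifold and the infinite horizon.* Cover $\mathcal X$ by finitely many compact coordinate cubes, and place small disjoint copies of them in $[0,1]^n$. Since $\mathcal X$ has finite diameter, this gives a Lipschitz map $\chi$ from a subset of $[0,1]^n$ onto $\mathcal X$. Also, $\alpha(t)\le Lt$ on $[0,\operatorname{diam}\mathcal X]$ for some $L$.

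Thus $\sqrt{C_0}\,g_i\circ\chi/\sigma_i$ is $Cs_i$-Lipschitz. By Kirszbraun's theorem it extends to the cube with the same constant. Apply the claim and put $v_i=\sigma_iu_i/\sqrt{C_0}$. On any finite set $\mathcal I$, this is admissible noise that masks all output differences at cost $C\Psi(\mathcal I)$.

Partition time into the intervals $\mathcal I_q=\{k:2^{q-1}<\Psi_k\le2^q\}$, $q\in\mathbb Z$. Each finite interval $\mathcal I_q$ has noise of cost $C2^q$.

If the last interval is infinite, take such noises on its finite initial segments and extend them by zero. The covariance bounds make their laws tight in the product topology, so a subsequence converges weakly. The limit is centered by uniform integrability and retains the covariance bounds. The masking inequalities pass to the limit for nonnegative bounded continuous functions of finitely many coordinates, and hence for Borel sets.

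Finally, use independent noise on the different intervals. For $k\in\mathcal I_q$, the total cost is at most $C\sum_{q'\le q}2^{q'}\le4C\Psi_k$. ∎

The next theorem shows that the gains and variances do not support any smaller order.

**Theorem 3.5.** *Let $\mathcal X$ have nonempty interior, and let $\zeta>0$. For all positive sequences $(\lambda_k)$ and $(\sigma_k)$, there is a system (2) with scalar output that is output incrementally bounded with gains $\lambda_k$ and $\alpha(t)=t$, and has the following property. If an admissible noise makes (3) $\epsilon_k$-differentially private, then*

$$\epsilon_k\ge c\,\Psi_k\qquad\text{for all }k\ge0 .$$

*The constant $c>0$ depends only on $(\mathcal M,\tilde P)$, $\mathcal X$ and $\zeta$.*

*Proof.* First fix a finite set $\mathcal I$. In Steps 1–3 we construct $s_i$-Lipschitz $C^1$ functions $G_i$ supported in $(0,1)^n$. We show that if a centered $u$ with $\mathbb Eu_i^2\le1$ masks every $G(x)$ at cost $\epsilon$, then $\epsilon\ge c\Psi(\mathcal I)$, where $c$ depends only on $n$.

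*Step 1: the outputs.* Put

$$K^+=[\tfrac18,\tfrac28)^n,\qquad K^0=[\tfrac38,\tfrac48)^n,\qquad K^-=[\tfrac58,\tfrac68)^n,\qquad\rho=8^{-n}.$$

Fix a $C^1$ function $\eta$ supported in $(0,1)^n$ with $|\eta|\le1$, with $\eta=\pm1$ on $K^\pm$, and with $\eta(x)=x^{(1)}$, the first coordinate, on $K^0$. Let $\ell$ be its Lipschitz constant. Let $\mathcal Q_j$ be the set of dyadic subcubes of $[0,1)^n$ of level $j$, that is, of side $2^{-j}$. For such a cube $Q$, denote the rescaled copies of $\eta,K^\pm,K^0$ inside $Q$ by $\eta_Q,Q^\pm,Q^0$.

Put $r_j=2^{nj+1}-1$ and $A_j=2^{(n/2-1)j}s^*_{r_j}/(8\ell)$. If $A_j>0$, take the $2^{nj}$ times with ranks $2^{nj},\dots,r_j$. These sets of times are disjoint for different $j$. Choose a $\pm1$ Hadamard matrix $(M_{iQ})$ with rows indexed by these times and columns indexed by $\mathcal Q_j$, and define

$$G_i=\ell^{-1}2^{-j}s^*_{r_j}\sum_{Q\in\mathcal Q_j}M_{iQ}\,\eta_Q .$$

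Put $G_i=0$ at the remaining times. The supports at each level are disjoint, so $|\nabla G_i|\le s_i$.

The linear statistics $y_Q=\frac18 2^{-nj/2}\sum_iM_{iQ}(G_i(x)+u_i)$ satisfy, by orthogonality,

$$y_Q=A_j\eta_Q(x)+z_Q\quad(Q\in\mathcal Q_j),\qquad2^{-nj}\sum_{Q\in\mathcal Q_j}\mathbb Ez_Q^2\le\frac1{64}. \tag{10}$$

Here $z$ is a linear image of $u$, so (4) applies to these statistics. Below, $X$ is uniform on $[0,1)^n$ and independent of $z$, and $Q_l(X)$ is the cube of level $l$ that contains it.

Let $\bar A_l=\max_{j\le l}2^{j-l}A_j$ and $\mathcal L=\{l:\bar A_l\ge1\}$. For $1\le r\le2^{nl}$, the largest $j$ with $r_j\le r$ satisfies $j\le l$ and $r<2^{n+1}2^{nj}$. Hence $V_l\le C\bar A_l$. With $\bar A_{-1}=0$, we have $\bar A_l=\max\{A_l,\bar A_{l-1}/2\}$, so

$$\min\{1,\bar A_l\}\le\min\{1,A_l\}+\tfrac12\min\{1,\bar A_{l-1}\}+\mathbf 1_{\{l-1\in\mathcal L\}} .$$

Summing over $l$ gives

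$$\Psi(\mathcal I)\le C\Big(\#\mathcal L+\sum_jw_j\Big),\qquad w_j:=\min\{\tfrac12,A_j\}. \tag{11}$$

We bound each of the two terms by $C\epsilon$.

*Step 2: strong signals.* For $l\in\mathcal L$, choose $j\le l$ with $A_j\ge2^{l-j}$, and put $Q=Q_j(X)$. Let $o$ be the center of $Q_{l+3}(X)$, and define

$$\xi_l=\operatorname{sign}(X^{(1)}-o^{(1)}),\qquad Y_l=\mathbf 1_{\{X\in Q^0\}}\,2^{l-j}\big(y_Q/A_j-\eta_Q(o)\big).$$

For fixed $y$, the variable $Y_l$ is determined by $Q_{l+3}(X)$. Given that cube, $\xi_l$ is a fair sign, and it is determined by $Q_{l+4}(X)$. Since $\cosh t\le e^{t^2/2}$, the function

$$\Lambda=\prod_{l\in\mathcal L}\exp\big(\theta\xi_lY_l-\theta^2Y_l^2/2\big),\qquad\theta=\rho/32,$$

has mean at most one for each fixed $y$.

At the actual observation (10),

$$Y_l=\mathbf 1_{\{X\in Q^0\}}\big(2^l(X^{(1)}-o^{(1)})+2^{l-j}z_Q/A_j\big).$$

Given $Q_{l+3}(X)$, the variable $2^l(X^{(1)}-o^{(1)})$ is uniform on $[-\frac1{16},\frac1{16})$. Therefore $\mathbb E\xi_lY_l=\rho/32$ and $\mathbb EY_l^2\le(\frac1{16}+\frac18)^2\le1$. By (4) and Jensen's inequality, $\epsilon\ge\mathbb E\log\Lambda\ge\frac12\theta^2\,\#\mathcal L$.

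*Step 3: weak signals.* Multiplying $y_Q$ by $w_j/A_j\le1$, we may replace $A_j$ by $w_j$ in (10). Among the levels with $w_j>0$, choose a residue class $J$ modulo $7$ with $\sum_{j\in J}w_j\ge\frac17\sum_jw_j$. Since $s^*$ is nonincreasing,

$$w_{j'}^2\le2^{(n-1)(j'-j)}w_j^2\qquad(j'>j). \tag{12}$$

Call a cube $Q$ a *node* if its level $j$ lies in $J$, and write $w_Q=w_j$. Let $[t]$ denote $t$ clipped to $[-1,1]$. The function $\gamma(t)=\frac\rho2\big((1-2|t|)^+-\frac12\big)$ is $\rho$-Lipschitz. For a dyadic cube $B$ and a node $Q$, define

$$\Phi_B(y)=\sum_{\text{nodes }Q\subseteq B}\frac{\operatorname{vol}Q}{\operatorname{vol}B}\,w_Q\,\gamma(y_Q),\qquad\Delta_Q=\frac{\Phi_{Q^+}-\Phi_{Q^-}}2,$$

$$\theta_Q(y)=\tfrac14[y_Q]+\tfrac14\big[16\Delta_Q(y)/w_Q\big],$$

$$\Lambda_B(x,y)=\prod_{\text{nodes }Q\subseteq B}\Big(1+\big(\mathbf 1_{Q^+}(x)-\mathbf 1_{Q^-}(x)\big)\theta_Q(y)\Big).$$

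The first term of $\theta_Q$ reads the signal at $Q$. The second steers the test away from subcubes where the finer observations are very noisy. All factors are positive, and integrating from fine to coarse levels gives $\mathbb E\Lambda_{[0,1)^n}(X,y)=1$ for fixed $y$.

Fix $z$, and let $y(x)$ be the observation produced by $x$. Put $Z_B=\mathbb E[\Lambda_B(X,y(X))\mid X\in B]$, with the expectation taken over $X$ only. We claim that

$$\log Z_B\ge\Phi_B(z)\qquad\text{for every dyadic cube }B. \tag{13}$$

We argue by induction from fine to coarse levels. Beyond level $\max J$, both sides vanish. If $B$ is not a node, then $Z_B$ and $\Phi_B$ are averages over the subcubes at the next level, and concavity of the logarithm applies.

Now let $B=Q$ be a node of level $j$. Write $w=w_j$, $\chi=(1-2|z_Q|)^+$, $\Delta=\Delta_Q(z)$ and $\theta=\theta_Q(z)$. At each level $j'$, the vectors $y(x)$ and $z$ differ in at most one coordinate, and by at most $w_{j'}$. By (12),

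$$|\Delta_Q(y(x))-\Delta|\le\frac12\sum_{j'\in J,\ j'>j}2^{-n(j'-j)}w_{j'}^2\le\frac{w^2}2\sum_{r\ge1}2^{-7r}\le\frac{w^2}{128}.$$

For $x\in Q^\pm$ we have $y_Q(x)=z_Q\pm w$. Since $w\le\frac12$, we also have $\pm[z_Q\pm w]\ge\pm[z_Q]+w\chi$. On $Q^\pm$, the factor belonging to $Q$ is therefore at least

$$1\pm\theta+\delta>0,\qquad\delta:=w\chi/4-w/32 .$$

Put $\bar\Phi=(\Phi_{Q^+}(z)+\Phi_{Q^-}(z))/2$. By the induction hypothesis, the average of $\Lambda_Q(x,y(x))$ over $Q^+\cup Q^-$ is at least

$$e^{\bar\Phi}\,(1+\delta+\theta\tanh\Delta)\cosh\Delta .$$

If $|\Delta|\ge w/16$, then $\theta\Delta\ge0$. Otherwise, $|\theta\tanh\Delta|\le w/32$. So this average is at least $e^{\bar\Phi}(1+t)$ with $t=w(\chi/4-1/16)$, and

$$\log(1+t)\ge t-t^2\ge w(\chi/4-1/8).$$

The set $Q^+\cup Q^-$ has relative volume $2\rho$. On the other subcubes of level $j+3$, the factor belonging to $Q$ equals one. Concavity and the induction hypothesis now give

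$$\log Z_Q\ge\rho\sum_{B'\in\mathcal Q_{j+3},\ B'\subset Q}\Phi_{B'}(z)+2\rho w\Big(\frac\chi4-\frac18\Big)=\Phi_Q(z).$$

This proves (13).

By (10), the average of $\mathbb E|z_Q|$ over each level is at most $1/8$. Combining (4), Jensen's inequality and (13), we obtain

$$\epsilon\ge\mathbb E\,\Phi_{[0,1)^n}(z)\ge\frac\rho8\sum_{j\in J}w_j .$$

Together with Step 2 and (11), this gives $\epsilon\ge c\Psi(\mathcal I)$.

*Step 4: one system for all times.* Choose a chart whose closed unit cube lies in $\mathcal X$ and has diameter at most $\zeta$. For some $K\ge1$, every $C^1$ function supported in this cube with Euclidean gradient at most $s$ is $Ks$-Lipschitz on $\mathcal M$ after extension by zero.

Let $t_0=0$, and let $t_q$ be the first time with $\Psi_{t_q}\ge4\Psi_{t_{q-1}}$, as long as one exists. Put $\mathcal I_0=\{0\}$ and $\mathcal I_q=\{t_{q-1}+1,\dots,t_q\}$. By (7), $\Psi(\mathcal I_q)\ge\Psi_{t_q}/4$.

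On each $\mathcal I_q$, construct the functions $G_i$ for the numbers $s_i/K$. Set $f_i=\mathrm{id}$ and $h_i=\sigma_iG_i$, with $h_i=0$ at any time outside these intervals. This system has the required gains. All its outputs vanish at a corner of the cube, and that corner is adjacent to every point of the cube.

Given $k$, let $t_q$ be the last of the chosen times with $t_q\le k$. Then $(v_i/\sigma_i)_{i\in\mathcal I_q}$ masks every $(G_i(x))_{i\in\mathcal I_q}$ at cost $\epsilon_k$. Hence $\epsilon_k\ge c\Psi(\mathcal I_q)/K\ge c\Psi_k/(16K)$. ∎

The output in Theorem 3.5 is scalar, so the converse also holds under the $\ell_1$ hypothesis of [6]. The two theorems settle when a finite budget can be guaranteed forever.

**Corollary 3.6.** *Let $\mathcal X$ be compact with nonempty interior, and fix $\zeta$, $(\lambda_k)$ and $(\sigma_k)$. Let $s_r^*\in(0,\infty]$ be the limit, as $k\to\infty$, of the $r$th largest of $s_0,\dots,s_k$. Every output incrementally bounded system with gains $\lambda_k$ has an admissible noise with $\sup_k\epsilon_k<\infty$ if and only if*

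$$\sum_{r\ge1}r^{-1/2-1/n}\,s_r^*<\infty. \tag{14}$$

*Proof.* By Theorems 3.4 and 3.5, the property is equivalent to $\sup_k\Psi_k<\infty$. If $(s_k)$ is unbounded, this fails by (6), and so does (14). Otherwise, define $V_l$ and $W_l$ from the limiting sequence. By monotone convergence, $\sup_k\Psi_k<\infty$ if and only if $\sum_lV_l<\infty$. Since

$$W_l\le V_l\le2^{n/2}\sum_{j\le l}2^{j-l}W_j,$$

this is equivalent to $\sum_lW_l<\infty$. Cauchy condensation turns that condition into (14). ∎

For $n=1$, condition (14) says only that $(s_k)$ is bounded. In every dimension it is strictly weaker than $\sum_ks_k^2<\infty$. The following orders as $k\to\infty$ follow from (5), (6) and (14).

| $s_k$ | Budget (1) | Optimal worst-case budget |
|---|---|---|
| $a^k$, $a>1$ | $a^k$ | $k$ |
| $(k+1)^a$, $a>0$ | $k^{a+1}$ | $\log k$ |
| $1$ | $k$ | $1$ if $n=1$, and $\log k$ if $n\ge2$ |
| $(k+1)^{-a}$, $0<a<1$ | $k^{1-a}$ | $1$ if $a>\frac12-\frac1n$, and $\log k$ otherwise |

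The constant in Theorem 3.4 is not explicit. Its logarithmic consequence has an explicit form with a sharp leading term.

**Theorem 3.7.** *Let the system (2) be output incrementally bounded. Suppose that $\operatorname{diam}\mathcal X\le\delta$, that $\alpha(t)\le Lt$ on $[0,\delta]$, and that for every $l\ge0$ the set $\mathcal X$ has a $2^{-l-1}\delta$-net of at most $(\kappa2^l)^n$ points, where $\kappa\ge1$. Such constants exist for every compact $\mathcal X$. Put $S_k=(\sum_{i\le k}s_i^2)^{1/2}$. Then some admissible noise achieves, for all $k$ and $\zeta$,*

$$\epsilon_k=(2n+2)\log\Big(1+\frac{608\,\kappa L\delta\,S_k}{\sqrt{2n+2}}\Big).$$

*For every $n$ and $\zeta$, there is a system with $\mathcal X=[0,1]^n$, $m=2n$, $\sigma_k=1$ and $S_k\to\infty$ for which every admissible noise has $\epsilon_k\ge(2n+2)\log S_k-O(1)$.*

*Proof.* Apply Lemma 3.3 to the sequences $\big((g_i(x)-g_i(x'))/\sigma_i\big)_i$ with $x,x'\in\mathcal X$, taking $t_i=L\delta s_i$. Pairs of net points give the required nets with $H=1$ and $N=2n$.

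For the converse, take $f_k=\mathrm{id}$ and $h_k(x)=2^k\big(x^{(a)},(x^{(a)})^2\big)_{a=1}^n$, so that $S_k\asymp2^k$. The map $(x,x')\mapsto h_0(x)-h_0(x')$ has a nonsingular Jacobian wherever $x$ and $x'$ differ in every coordinate. Its values on adjacent pairs therefore contain a ball $O\subset\mathbb R^{2n}$ at positive distance from the origin.

By Markov's inequality, $\mathbb P(|v_k|\le2\sqrt n)\ge\frac12$. By privacy, each ball of radius $2\sqrt n$ centered in $2^kO$ contains $v_k$ with probability at least $e^{-\epsilon_k}/2$. For large $k$, there are at least $c2^{2nk}$ disjoint such balls, each at distance at least $c2^k$ from the origin. Thus $2n\ge\mathbb E|v_k|^2\ge c2^{(2n+2)k}e^{-\epsilon_k}$. ∎

**Remark 3.8.** Theorem 3.4 fails for $\mathcal X=\mathbb R$. Take $f_k=\mathrm{id}$, $\sigma_k=1$ and $\zeta=\frac12$. On $[j,j+1]$ with $j\ge0$, let $h_k(x)=\pm\sin^2(\pi x)$, with the sign given by the $k$th binary digit of $j$. Put $h_k(x)=0$ for $x<0$. The gains are constant, so $\Psi_k$ is bounded. However, $v_{[0,k]}$ must mask every $\xi\in\{\pm1\}^{k+1}$. Applying (4) with uniform $\xi$ and $\Lambda=\prod_i\exp(\xi_iy_i/2-y_i^2/8)$ gives $\epsilon_k\ge(k+1)/4$. ◁

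**Remark 3.9.** Our upper bounds protect all pairs in $\mathcal X$, so they do not decrease with $\zeta$. For small $\zeta$ or short horizons, (1) can be the smaller number. Adding the two noises independently, each with half the variance, gives at most $\sqrt2$ times the smaller budget at every time. ◁

## 4 Application in System Parameter Protection

Following [6, Section 4], consider

$$z_{k+1}=A(\theta)z_k,\qquad y_k=z_k+v_k, \tag{15}$$

where $z_0$ is public, $|z_0|\le\mu$, and $\theta\in(0,\bar\theta]$ is private. The parameter is treated as a constant state, and adjacency is defined by the distance $|\log(\theta/\theta')|$. In the marginally stable case with constant noise variance, [6, Theorem 4.1] gives a budget of order $\bar\lambda^k$ for any fixed $\bar\lambda>1$.

**Theorem 4.1.** *Suppose that $\|A(\theta)\|\le1$ and $\|dA(\theta)/d\theta\|\le1$ on $(0,\bar\theta]$, and let $\sigma_k=\sigma$. For every $\zeta>0$, some admissible noise protects $\theta$ in (15) with*

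$$\epsilon_k=4\log\Big(1+\frac{304\,\mu\bar\theta}\sigma\sqrt{\frac{k(k+1)(2k+1)}6}\Big)=6\log k+O(1). \tag{16}$$

*If $A(\theta)$ is the planar rotation by $\theta$ and $z_0=(\mu,0)^\top$ with $\mu>0$, then every admissible noise has $\epsilon_k\ge\log k-O(1)$.*

*Proof.* Telescoping gives $|A(\theta)^kz_0-A(\theta')^kz_0|\le k\mu|\theta-\theta'|$, and this bound extends by continuity to $[0,\bar\theta]$. The output at time zero does not depend on $\theta$. The upper bound of Theorem 3.7 uses only such Lipschitz estimates. Apply it to the times $k\ge1$ and the Euclidean interval $[0,\bar\theta]$, with $n=\kappa=L=1$, $\delta=\bar\theta$ and $\lambda_k=k\mu$. This gives (16) for all pairs of parameters, and in particular for adjacent ones.

For the rotation, keep only the first output coordinate $\mu\cos(\theta i)$. Fix an open interval of mutually adjacent parameters in $(0,\min\{\bar\theta,\pi\})$. For large $k$, it contains $M\ge\max\{2,ck\}$ frequencies $\theta_j=2\pi j/(k+1)$. The vectors $e_j=\sqrt{2/(k+1)}\,(\cos\theta_ji)_{i=0}^k$ are orthonormal.

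Under $\theta_j$, we have $\mathbb E\langle y,e_j\rangle^2\ge\mu^2(k+1)/2$. Under any other of these frequencies, $\langle y,e_j\rangle=\langle v,e_j\rangle$. Privacy and Bessel's inequality give

$$M\mu^2(k+1)/2\le e^{\epsilon_k}\sum_j\mathbb E\langle v,e_j\rangle^2\le e^{\epsilon_k}(k+1)\sigma^2 .$$

The lower bound follows. ∎

## 5 A Numerical Example

The example in [6, Section 5] publishes one coordinate of an oscillator with $\mu=300$ and $\bar\theta=1$. It uses Laplacian noise of diversity $22.21$, so $\sigma\approx31.41$, and certifies the budget $100\sum_{i=0}^k1.1^i$. Since two outputs differ by at most $600$, the same Laplacian noise also has the budget $600k/22.21$. The table compares these budgets, after rounding, with (16) at the same variance.

| $k$ | Budget in [6] | Laplacian noise, bounded outputs | Budget (16) |
|---|---|---|---|
| $10$ | $1853$ | $271$ | $44$ |
| $100$ | $1.5\times10^7$ | $2702$ | $58$ |
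| $1000$ | $2.7\times10^{44}$ | $27015$ | $72$ |

The last column is still large in absolute terms. By Theorem 4.1, no admissible noise of constant variance keeps the budget of this oscillator bounded.

## 6 Conclusions

For a compact initial set with nonempty interior, we have determined the worst-case privacy budget of output incrementally bounded systems under additive, state-independent noise. It has order $\Psi_k$ for all gains, all noise variances and all times. The budget is at most logarithmic in the Laplacian sum (1), and the condition for it to remain finite depends on the dimension of the manifold.

The lower bounds do not cover mechanisms whose noise law depends on the state, and the construction uses the system model in advance. Efficient sampling of the noise and the sharp dependence on $\zeta$ as $\zeta\to0$ remain open.
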